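# Low-rank matrix completion at the local noise scale under heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a $d\times d$ matrix of rank $r$ from $n$ noisy entries. The matrix need not be incoherent, bounded or well conditioned. The errors may be asymmetric and have only two moments. Their scale at entry $(j,k)$ is of order $a_jb_k$, where the $2d$ factors are unknown and may differ by arbitrarily many orders of magnitude. We construct a polynomial-time estimator that knows neither these factors nor the rank. Outside a fraction $O\{(rd/n)\log(n/d)\}$ of the rows and columns, its mean squared error is $O\{(r+\log(n/d))d/n\}$, with each entry measured in units of its own noise scale. The exceptional fraction is optimal, and so is the error when $r\gtrsim\log(n/d)$, even against an oracle that knows all the scales and faces Gaussian noise. The main step fits the matrix jointly with row and column weights. The resulting program is nonconvex, but all of its approximate stationary points are accurate, and they also recover the noise scales up to constants.

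*Keywords:* Heavy-tailed data; heteroscedasticity; matrix completion; matrix scaling; minimax rate

## 1. Introduction

The error of a low-rank estimator ought to shrink with the noise. Yu, Sun and Zhou [26] proved this for nuclear norm penalized Huber regression in matrix sensing and multitask regression, assuming only that the conditional error variances are at most $\sigma_0^2$. Matrix completion was the exception. There the leading term of their mean squared error bound is

$$\max(\sigma_0^2,\alpha_0^2)\,\frac{rd\log d}{n},\tag{1.1}$$

where $\alpha_0$ bounds the entries of the target $\Theta^*$.

Two worst-case quantities enter (1.1). The first is the size $\alpha_0$ of the signal, which can be far larger than the noise. The second is the largest noise level $\sigma_0$. In applications, rows and columns represent different users, sensors or genes, with very different noise levels. One would like each entry to be estimated with an error proportional to its own noise scale.

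These two difficulties are linked. Estimating the noise scales requires accurate residuals, while accurate residuals in the quiet parts of the matrix require correct weights. When both the signal and the scales are unrestricted, there is no evident preliminary estimate of either.

This paper resolves both difficulties when the noise scales are comparable to an unknown product $\sigma_{jk}=a_jb_k$. For $n\gtrsim rd\log(2r)$, our estimator satisfies, with high probability,

$$\frac1{d^2}\sum_{j\in I,\,k\in J}\Big(\frac{\widetilde\Theta_{jk}-\Theta^*_{jk}}{\sigma_{jk}}\Big)^2\lesssim\frac{\{r+\log(n/d)\}d}{n},\qquad \frac{|I^c|+|J^c|}{d}\lesssim\frac{rd\log(n/d)}{n},\tag{1.2}$$

for some sets of rows $I$ and columns $J$. The only assumption on $\Theta^*$ is that it is exactly or approximately of low rank. We also show that, if the exceptional fraction is reduced by a sufficiently large constant factor, no estimator admits any finite error bound. In particular, the effect of $\alpha_0$ in (1.1) can be confined to a few rows and columns, and we determine how many.

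### 1.1. Related work and paper organization

For bounded matrices, Liu and Weng [17] sharpened the analysis of [26], and Klopp [13] adapted to a single unknown noise level. These bounds retain $\alpha_0$. Noise-proportional bounds were obtained by Chen et al. [4] and Yang and Ma [25] for sub-Gaussian errors, and by Wang and Fan [22] under two moments. They use one global noise level and assume incoherence and a strong signal. For instance, [22] requires $n\gtrsim\kappa^6\mu^2r^4d\log^2d$, where $\mu$ is the incoherence and $\kappa$ the condition number. The optimal sample size for noiseless incoherent matrices was settled in [9, 24].

Completion outside a few rows and columns, under a rank assumption alone, was introduced by Kelner et al. [11]. From $d^{1+o(1)}r$ observations they recover 99% of the rows and columns, up to the Frobenius norm of an arbitrary noise matrix. For random errors that guarantee gives no averaging of the noise, and it does not adapt to local scales. Heteroscedastic noise has also been treated by diagonal correction [27] and, for fully observed matrices, by row and column rescaling [14, 15]. Those methods rely on a delocalized signal or on a relation between mean and variance. To our knowledge, no earlier completion method adapts to unknown row and column scales at the oracle rate.

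Several of our ingredients have earlier sources:

- Joint estimation of location and scale goes back to Huber [10], and the log-determinant penalty to [6].
- Rescaling vectors to control leverage is in the spirit of Forster [7].
- Guarantees for all local solutions appear in [8, 18].
- Proposition 3.1 uses the entropic descent method, which Burstein, Iosevich and Krause [2] developed for restricted isometries.
- Proposition 3.2 is a relative of the norm bounds in [16, 21].
- Algorithm 2 adapts the filtering idea of [5].

Section 2 presents the estimators and Section 3 their guarantees. All proofs are in the Appendix.

*Notation.* We write $s_i(A)$ for the $i$th largest singular value, with $s_i(A)=0$ for $i>d$. The operator, Frobenius, nuclear and max norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. A *line* is a row or a column. For a set $S$ of lines, a cell is *off* $S$ if it belongs to none of them, and $A_{[S]}$ is $A$ with those lines set to zero. The map $\mathrm{clip}_\beta$ projects onto $[-\beta,\beta]$. The letters $c,C$ denote absolute constants that may change from line to line. Constants in $\lesssim$ and $\asymp$ may depend on the numbers $c_0$ and $\eta$ introduced below.

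## 2. Robust matrix completion via two-way scaling

### 2.1. Model and methods

We observe $n$ i.i.d. triples $(j_i,k_i,y_i)$, where $8d\le n\le d^2$, the cell $(j_i,k_i)$ is uniform on $[d]^2$, and

$$y_i=\Theta^*_{j_ik_i}+\epsilon_i .$$

It is convenient to make the cells independent. Split the data into halves. In each half, keep only an initial segment of independent Poisson$(n/4)$ length, and within it only the first observation of each cell. Outside an event of probability $Ce^{-cn}$, this gives two independent samples $(y_{jk})_{\Omega}$ and $(y'_{jk})_{\Omega'}$. In each, the cells are independent and are observed with probability

$$p=1-e^{-n/(4d^2)}\in[n/(8d^2),\,n/(4d^2)].$$

We work with these samples, and denote their observation indicators by $\delta_{jk}$ and $\delta'_{jk}$. For a small constant $\eta\le1/20$, set

$$L=\log(epd),\quad m_0=L/p,\quad \tau=\eta^2/m_0,\quad \theta=\eta^3/m_0,\quad w_0=\sqrt{\theta/d}.$$

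Then $L\asymp\log(n/d)$ and $\log d\le m_0\le d$.

We use the Cauchy loss and a spectral penalty that is linear near zero and logarithmic at infinity:

$$\ell_\tau(x)=\frac{\tau^2}{2}\log\Big(1+\frac{x^2}{\tau^2}\Big),\qquad F(M)=\sum_if(s_i(M)),\qquad f(s)=\begin{cases}s,&s\le1,\\ 1+\log\frac{1+s^2}{2},&s>1.\end{cases}$$

For $M\in\mathbb R^{d\times d}$ and weights $u,v\in(0,\infty)^d$, let $\rho_{jk}=u_jv_ky_{jk}-M_{jk}$ and

$$\Psi(M,u,v)=\frac1p\sum_{\Omega}\ell_\tau(\rho_{jk})+F(M)+\frac{\underline\sigma^2}{2}\|u\|_2^2\|v\|_2^2-\theta\sum_{j=1}^d\log(u_jv_j).\tag{2.1}$$

Here $\underline\sigma>0$ is a lower bound on the noise scales, which may be extremely crude. The matrix and the scales are estimated by

$$\widehat\Theta_{jk}=\frac{M_{jk}}{u_jv_k},\qquad \widehat\sigma_{jk}=\frac{w_0}{u_jv_k}.$$

### 2.2. Algorithms

Let $\psi=\ell_\tau'$ and $\phi(x)=x\psi(x)$, so that

$$\tfrac12\min(x^2,\tau^2)\le\phi(x)\le\min(x^2,\tau^2).$$

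Define the score matrix $Z_{jk}=\delta_{jk}\psi(\rho_{jk})/p$. The function $H=\|\cdot\|_*-F$ is differentiable, and we put $\partial F(M)=\partial\|M\|_*-\nabla H(M)$.

Given an SVD $M=U\,\mathrm{diag}(s_i)V^{\rm T}$, write $M=M_0+M_1$, where $M_1$ collects the singular values above one. Define the effective rank, the leverage of row $j$, and the *load* of row $j$ by

$$\kappa=\sum_is_if'(s_i),\qquad \pi_j=\sum_iU_{ji}^2s_if'(s_i),\qquad \Lambda_j=\pi_j+\sum_k\Big\{\frac{\delta_{jk}}p\phi(\rho_{jk})+\underline\sigma^2u_j^2v_k^2\Big\}.$$

Column leverages and loads are defined symmetrically. Both $\|M_0\|_*$ and $\mathrm{rank}(M_1)$ are at most $\kappa$. If a line $\nu$ of $M$ and its weight are multiplied by a common factor $t$, the derivative of $\Psi$ in $\log t$ is $\Lambda_\nu-\theta$.

**Definition 2.1.** The triple $(M,u,v)$ is *stationary* if $\|Z-G\|_{\rm F}\le1$ for some $G\in\partial F(M)$, and every line has load in $[\theta/20,\,20\theta]$.

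Let $y_{\max}=\max(\underline\sigma,\max_\Omega|y_{jk}|)$, and let $\mathrm{soft}(\cdot,x)$ soft-threshold singular values at $x$.

**Algorithm 1.** Start from $M=0$ and $u_j=v_k=\sqrt{w_0/y_{\max}}$. Repeat:

1. Replace $M$ by $\mathrm{soft}\big(M+\frac p2\{Z+\nabla H(M)\},\frac p2\big)$.
2. If some line has load above $20\theta$, halve its weight and that line of $M$. Otherwise, if some line has load below $\theta/20$, double its weight and that line of $M$.
3. Stop if Step 2 changed nothing and Step 1 moved $M$ by at most $p/4$ in Frobenius norm.

**Proposition 2.1.** *For any data, Algorithm 1 stops at a stationary triple within $Cd\log(ey_{\max}/\underline\sigma)$ rounds.*

Each round uses a bounded number of SVDs. Running times refer to real arithmetic with exact SVDs.

A spectral correction on the second sample sharpens $\widehat\Theta$.

**Algorithm 2.** Given the output of Algorithm 1, form

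$$A_{jk}=p^{-1}\delta'_{jk}\,\mathrm{clip}_{3\tau}\{u_jv_ky'_{jk}-(M_1)_{jk}\}.$$

For $r'=1,2,\dots$, do the following.

1. Set $q=r'+\mathrm{rank}(M_1)+\lceil L\rceil$ and $\mathcal D=\emptyset$. Give each line a counter equal to zero.
2. While $s_{2q}(A_{[\mathcal D]})>10/\sqrt L$, score each line by the sum of its squared coordinates in the top $2q$ singular vectors of $A_{[\mathcal D]}$ (left for rows, right for columns). Raise the counters at rates equal to the scores until a line outside $\mathcal D$ has counter one, and add that line to $\mathcal D$.
3. If $|\mathcal D|\le r'm_0/\eta^4$, let $\widehat\Delta$ be a best rank-$2q$ approximation of $A_{[\mathcal D]}$, and return $\widetilde\Theta_{jk}=(M_1+\widehat\Delta)_{jk}/(u_jv_k)$.

This requires $O(d^2)$ SVDs.

## 3. Theoretical guarantees

### 3.1. Stationary points

Let $\mathbb E_{jk}$ denote expectation given that the sampled cell is $(j,k)$. We impose two conditions.

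**(A1)** There are positive numbers $\sigma_{jk}=a_jb_k$ and a constant $c_0\in(0,1]$ such that, for every cell,

$$\mathbb E_{jk}\,\epsilon=0,\qquad \max(\mathbb E_{jk}\,\epsilon^2,\underline\sigma^2)\le\sigma_{jk}^2,\qquad \underline\sigma+\mathbb E_{jk}|\epsilon|\ge c_0\sigma_{jk}.$$

**(A2)** With $\bar\Theta=(\Theta^*_{jk}/\sigma_{jk})$ and $\lambda=\sqrt{d^3/n}$, the integer $r\ge1$ satisfies $\sum_i\min\{1,s_i(\bar\Theta)/\lambda\}\le r$.

**Remark 1.** The last part of (A1) makes $\sigma_{jk}$ the actual noise scale, up to constants and the floor $\underline\sigma$. The error laws may otherwise vary freely across cells. If only a common variance bound $\sigma_0^2$ is known, as in [26], then (A1) holds with $\sigma_{jk}=\underline\sigma=\sigma_0$ and $c_0=1$, with no further assumption.

Condition (A2) holds for every $\Theta^*$ of rank at most $r$, whatever the scales. If $\sum_is_i(\bar\Theta)^\alpha\le\varrho$ for some $\alpha\in(0,1]$, it holds with $r=\lceil\varrho\lambda^{-\alpha}\rceil$.

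For the first sample, put

$$\zeta_{jk}=(y_{jk}-\Theta^*_{jk})/\sigma_{jk},\qquad \beta_0=\sqrt{d/m_0},\qquad \xi_{jk}=\mathrm{clip}_{\beta_0}(\zeta_{jk}).$$

Given a triple $(M,u,v)$, put $w_{jk}=u_jv_k\sigma_{jk}$ and $T=(u_jv_k\Theta^*_{jk})$. Then $\rho_{jk}=(T-M)_{jk}+w_{jk}\zeta_{jk}$.

**Definition 3.1.** Let $\mathcal E$ be the event that the following hold, for a fixed large $C$.

(i) For all $\gamma>0$ and all $X,Y$ with $d$ rows, each of squared norm at most $\gamma$,

$$\|XY^{\rm T}\|_{\rm F}^2\le C\Big\{\frac1p\sum_\Omega(XY^{\rm T})_{jk}^2+\gamma m_0(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2)\Big\}.\tag{3.1}$$

(ii) There is a set $B_0$ of at most $Cm_0$ lines such that $\|(p^{-1}\delta_{jk}\xi_{jk})_{[B_0]}\|_2\le C\sqrt{dm_0}$, and $p^{-1}\sum\delta_{jk}\xi_{jk}^2\le Cd$ along every line outside $B_0$.

We begin with a deterministic result. If the weights are not too large, then the fit is accurate and the weights are not too small.

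**Theorem 3.2.** *There are absolute constants $c,\omega\in(0,1)$ and $C$ with the following property. Assume (A1), (A2) and $\mathcal E$, and let $(M,u,v)$ be stationary. Suppose $w_{jk}\le Kw_0$ off a set $B\supseteq B_0$, where $K\ge1$ and $K^2\eta\le c$. Put $\mu=r+\theta|B|$. Then there is $S\supseteq B$ such that*

$$\kappa+\theta|S|+\|(T-M)_{[S]}\|_{\rm F}^2\le C\mu,\qquad \|(T-M)_{[S]}\|_\infty\le\tau .$$

*Moreover, every line outside $S$ contains a cell off $B$ with $w_{jk}>\omega w_0$.*

The next two propositions show that $\mathcal E$ is likely. The third shows that a low-rank matrix cannot absorb the noise, which will rule out large weights.

**Proposition 3.1.** *Part (i) of Definition 3.1 holds with probability at least $1-Ce^{-m_0}$.*

**Proposition 3.2.** *Let $z_{jk}$ be independent of each other and of the $\delta_{jk}$. Suppose $|z_{jk}|\le\beta$, and $\sum\mathbb Ez_{jk}^2\le\beta^2m_0$ along every line. Put $A=(\delta_{jk}z_{jk})$. With probability at least $1-Ce^{-m_0}$, there is a set $B$ of at most $Cm_0$ lines such that*

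$$\|(A-\mathbb EA)_{[B]}\|_2\le C\beta\sqrt L$$

*and every line of $A$ outside $B$ has squared norm at most $5\beta^2L$.*

Taking $z=\xi$ and $\beta=\beta_0$, and using $|\mathbb E\xi_{jk}|\le1/\beta_0$, gives part (ii) of Definition 3.1.

Call a cell *noisy* if $\mathbb E|\zeta_{jk}|\ge c_0/2$. By (A1), every other cell has $\underline\sigma\ge c_0\sigma_{jk}/2$.

**Proposition 3.3.** *Assume (A1). There are $c_1,C_1>0$, depending only on $c_0$, such that the following holds with probability at least $1-Ce^{-d}$. Let $q\ge1$ be any integer, and let $I\times J$ be any rectangle with $p|I||J|\ge C_1qd$ in which at least half the cells are noisy. Then $I\times J$ contains at most $2p|I||J|$ observed cells. For every $A$ of rank at most $q$, at least $c_1p|I||J|$ of them satisfy $|y_{jk}/\sigma_{jk}-A_{jk}|\ge c_1$.*

These results combine to give our main theorem on (2.1).

**Theorem 3.3.** *Assume (A1) and (A2), and fix $\eta$ sufficiently small in terms of $c_0$. If $n\gtrsim rd\log(2r)$, then with probability at least $1-Ce^{-m_0}\ge1-C/d$, every stationary triple has the following property. There is a set $S$ of lines with $|S|/d\lesssim rdL/n$ such that $\widehat\sigma_{jk}\asymp\sigma_{jk}$ for all cells off $S$, and*

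$$\frac1{d^2}\sum_{(j,k)\text{ off }S}\Big(\frac{\widehat\Theta_{jk}-\Theta^*_{jk}}{\sigma_{jk}}\Big)^2\lesssim\frac{rdL}{n}.$$

**Remark 2.** Neither the sample size nor the error depends on the size of $\Theta^*$, its condition number or the spread of the scales. These quantities affect only the logarithm in Proposition 2.1. The same is true of $\underline\sigma$ when $\mathbb E_{jk}|\epsilon|\ge c_0\sigma_{jk}$.

### 3.2. Refinement and minimax optimality

For an estimator $\Theta$, define the trimmed standardized error

$$\mathrm{Err}_s(\Theta)=\min_{|S|\le s}\ \frac1{d^2}\sum_{(j,k)\text{ off }S}\Big(\frac{\Theta_{jk}-\Theta^*_{jk}}{\sigma_{jk}}\Big)^2 .$$

**Theorem 3.4.** *Under the conditions of Theorem 3.3, with probability at least $1-Ce^{-m_0}$, the output of Algorithm 2 satisfies*

$$\mathrm{Err}_s(\widetilde\Theta)\lesssim\frac{\{r+\log(n/d)\}d}{n}\qquad\text{for some}\quad s\lesssim\frac{rd^2\log(n/d)}{n}.$$

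**Theorem 3.5.** *Let the scales $\sigma_{jk}=a_jb_k$ be known, let the errors be $\mathcal N(0,\sigma_{jk}^2)$, and suppose $Crd\log(2r)\le n\le d^2$. For every estimator $\Theta$:*

*(i) for every $x>0$, some $\Theta^*$ of rank at most $r$ has $\mathbb P\{\mathrm{Err}_s(\Theta)>x\}\ge1/2$, where $s=c\,rd^2\log(n/d)/n$;*

*(ii) some $\Theta^*$ of rank at most $r$ has $\mathbb P\{\mathrm{Err}_{d/32}(\Theta)\ge c\,rd/n\}\ge1/16$.*

**Remark 3.** The number of discarded lines in Theorem 3.4 is therefore optimal for every $r$. The error is optimal for $r\gtrsim\log(n/d)$, so in that range not knowing the $2d$ scales costs only a constant factor. For smaller $r$, we do not know whether the additive logarithm is needed under two moments. The exceptional set cannot in general be identified from the data, as a matrix with a single large unobserved entry shows.

**Remark 4 (Comparison with (1.1)).** Suppose that $\mathrm{rank}(\Theta^*)\le r$, $\|\Theta^*\|_\infty\le\alpha_0$ and $\mathbb E_{jk}\,\epsilon^2\le\sigma_0^2$. Take $\underline\sigma=\sigma_0$ and clip $\widetilde\Theta$ at $\alpha_0$. The mean squared error over all entries is then at most a constant times

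$$\sigma_0^2\,\frac{\{r+\log(n/d)\}d}{n}+\alpha_0^2\,\frac{rd\log(n/d)}{n}.$$

This implies the rate (1.1), and the second term arises only on the exceptional lines. Rectangular matrices can be covered by square blocks, with the theorems applied to each block.

## Appendix: Proofs

### A.1. Proof of Proposition 2.1

Let $M^{(t)}$ be $M$ with its $j$th row $x^{\rm T}$ multiplied by $t>0$, and put $B_t=M^{(t){\rm T}}M^{(t)}$. The range of $B_t$ does not depend on $t$. Working on that range,

$$\frac{{\rm d}F(M^{(t)})}{{\rm d}\log t}=t^2x^{\rm T}B_t^{-1/2}f'(B_t^{1/2})x=\pi_j(M^{(t)}).\tag{A.1}$$

This proves the derivative formula stated before Definition 2.1.

Since $1\le(1+s)f'(s)\le5/2$, the leverage in (A.1) lies between $\bar\pi(t)=t^2x^{\rm T}(B_t^{1/2}+B_t)^{-1}x$ and $\frac52\bar\pi(t)$. For $t\ge1$ we have $B_t\succeq B_1$, so $\bar\pi(t)\le t^2\bar\pi(1)$ by operator monotonicity. The other terms of the load also grow by at most $t^2$. Thus scaling a line by $t\in[1,2]$ multiplies its load by at most 10.

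Consequently the load stays below $\theta/2$ throughout a doubling, and above $2\theta$ throughout a halving. Either move lowers $\Psi$ by at least $(\theta/2)\log2\ge\theta/3$.

The map $\nabla H$ applies $1-f'(s)=(s-1)_+^2/(1+s^2)$ to the singular values. This function vanishes at zero and is 1-Lipschitz, so $\nabla H$ is 1-Lipschitz in Frobenius norm. Step 1 is therefore a proximal gradient step for a smooth part with $(2/p)$-Lipschitz gradient. A step of length $x$ lowers $\Psi$ by at least $x^2/p$ and leaves $Z$ within $4x/p$ of $\partial F(M)$. Hence the final triple is stationary, and every earlier round lowers $\Psi$ by at least $\min(p/16,\theta/3)=\theta/3$.

Initially $\Psi\le5d\theta-d\theta\log(w_0/y_{\max})$. If $g$ is the geometric mean of the products $u_jv_k$, then

$$\Psi\ge\tfrac12\underline\sigma^2d^2g^2-d\theta\log g\ge-d\theta\log(w_0/\underline\sigma).$$

The bound on the number of rounds follows. ∎

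### A.2. Proof of Theorem 3.2

**Lemma A.1.** *For every matrix $A$ there are diagonal $W_1,W_2$, with diagonal entries in $(0,1]$, such that $R=W_1AW_2$ factors as $XY^{\rm T}$, where $\|X\|_{\rm F}^2=\|Y\|_{\rm F}^2=\|R\|_*$ and all rows of $X$ and $Y$ have squared norm at most $\tau$. At most $2\|R\|_*/\tau$ diagonal entries differ from one. Zero lines of $R$ correspond to zero rows of the factors.*

*Proof.* Minimize $\|W_1AW_2\|_*-\tau\log\det W_1-\tau\log\det W_2$. The minimum is attained. Take the balanced factorization given by the SVD of $R$. By (A.1) with $f(s)=s$, the derivative in $\log(W_1)_{jj}$ is $\|X_j\|_2^2-\tau$. At the minimum this is nonpositive, and it is zero if $(W_1)_{jj}<1$. The same holds for columns. Summing the squared row norms gives the count. ∎

The next lemma is the reason that arbitrarily large singular values cause no harm.

**Lemma A.2.** *Let $W_1,W_2$ be diagonal with entries in $[0,1]$, and let $\pi$ be the total leverage in $M$ of the lines whose entry differs from one. Suppose $W_1TW_2=T_0+T_1$, where $\mathrm{rank}(T_1)\le r$, $\|T_0\|_*\le r$ and $\|T_0\|_2\le1$. Put $R=W_1(T-M)W_2$ and $m=r+\pi$. Then for every $G\in\partial F(M)$,*

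$$\langle G,R\rangle\le-\kappa+9m+16\sqrt{m\kappa}+6\sqrt m\,\|R\|_{\rm F},\tag{A.2}$$

$$\|R\|_*\le3(r+\kappa)+\tfrac12\|R\|_{\rm F}^2.\tag{A.3}$$

*Proof.* Put $M_i'=W_1M_iW_2$ and $R_i=T_i-M_i'$ for $i=0,1$. Then

$$\|R_0\|_*\le r+\kappa,\qquad \mathrm{rank}(R_1)\le r+\kappa,\qquad \|R_1\|_{\rm F}\le\|R\|_{\rm F}+\sqrt r+\sqrt\kappa .$$

These bounds give (A.3).

Let $g(A)=A(I+A^{\rm T}A)^{-1}$ and $\chi(A)=\langle g(A),A\rangle$. Let $U_1,V_1$ hold the singular vectors of $M_1$. Then $\|G\|_2\le1$ and $G=G_0+2g(M_1)$, where $\|G_0\|_2\le1$ and $U_1^{\rm T}G_0=0$. Also

$$\langle G,M_0\rangle=\|M_0\|_*,\qquad \kappa=\|M_0\|_*+2\chi(M_1).$$

Both $\|(I-W_1)U_1\|_{\rm F}^2$ and $\|(I-W_2)V_1\|_{\rm F}^2$ are at most $\pi$.

*Small singular values.* In the balanced factorization $M_0=XY^{\rm T}$, the squared row norms are at most the leverages. Since $M_0-M_0'=(I-W_1)XY^{\rm T}+W_1XY^{\rm T}(I-W_2)$, we get $\|M_0-M_0'\|_*\le2\sqrt{\pi\kappa}$. Hence

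$$\langle G,R_0\rangle\le r-\|M_0\|_*+2\sqrt{\pi\kappa}.\tag{A.4}$$

*Large singular values.* Let $\Pi_A$ be the orthogonal projector onto the graph $\{(x,Ax)\}$. Orthonormal bases of the graph of $A$ and of the complement of the graph of $A'$ give the chordal distance

$$\mathrm{dist}(A,A'):=2^{-1/2}\|\Pi_A-\Pi_{A'}\|_{\rm F}=\|(I+A'A'^{\rm T})^{-1/2}(A-A')(I+A^{\rm T}A)^{-1/2}\|_{\rm F}.$$

The off-diagonal blocks of $\Pi_A$ are $g(A)$ and its transpose, and $\mathrm{dist}(A,0)^2=\chi(A)$. Apply the formula to $(A,A')=(M_1,W_1M_1)$ and to $(A,A')=(M_1',W_1M_1)$. Each distance is at most $\sqrt\pi$. Therefore

$$\|g(M_1)-g(M_1')\|_{\rm F}\le2\sqrt\pi,\qquad \chi(M_1')\ge\chi(M_1)-4\sqrt{\pi\kappa}.$$

Let $P$ project onto the column space of $T_1$, and let $P'$ project onto the sum of that space and the column space of $W_1U_1$. Since $(I-P')U_1=(I-P')(I-W_1)U_1$,

$$\|P'G_0\|_{\rm F}^2\le\|P'(I-U_1U_1^{\rm T})\|_{\rm F}^2=\mathrm{rank}(P')-\mathrm{rank}(M_1)+\|(I-P')U_1\|_{\rm F}^2\le m.$$

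As $\|g(\cdot)\|_2\le1/2$, the matrix $G'=2(I-P)g(M_1')+(I-P')G_0$ satisfies $\|G-G'\|_{\rm F}\le6\sqrt m$.

We have $\langle G',T_1\rangle=0$. We also have $\langle G',M_1'\rangle\ge2\chi(M_1')-2r$, because $(I-P')M_1'=0$ and $0\preceq g(M_1')M_1'^{\rm T}\preceq I$. Thus

$$\langle G,R_1\rangle\le6\sqrt m\,\|R_1\|_{\rm F}-2\chi(M_1)+8\sqrt{\pi\kappa}+2r.$$

Adding (A.4) proves (A.2). ∎

*Proof of Theorem 3.2.* **Step 1: a test direction.** Apply Lemma A.1 to $(T-M)_{[B]}$, and then set the diagonal entries indexed by $B$ to zero. This gives $R=W_1(T-M)W_2=XY^{\rm T}$ with $\|R\|_\infty\le\tau$. Put

$$N=\|R\|_*,\qquad Q=p^{-1}\sum_\Omega R_{jk}^2,$$

and let $S'\supseteq B$ be the set of lines whose diagonal entry differs from one. Then $\theta|S'|\le\theta|B|+2\eta N$. Each leverage is at most $20\theta$, so the quantity $m$ of Lemma A.2 satisfies $m\le C(\mu+\eta N)$.

The array $w$ has product form. Hence $W_1TW_2=D_1\bar\Theta D_2$ with diagonal $D_1,D_2$ and $\|D_1\|_2\|D_2\|_2\le Kw_0$. Split the singular values of $\bar\Theta$ at $\lambda$. By (A2) and

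$$Kw_0\lambda\le K\sqrt{\theta/p}=K\eta^{3/2}/\sqrt L\le1/\sqrt L,\tag{A.5}$$

the hypothesis of Lemma A.2 holds.

**Step 2: curvature of the loss.** On every observed cell,

$$\psi(\rho)R\ge R^2+w\xi R-\frac3\tau\big\{\min(\rho^2,\tau^2)+K^2w_0^2\xi^2\big\}|R|.\tag{A.6}$$

This is trivial on $B$, where $R=0$. Off $B$ there are two cases.

- If $|\rho|\le\tau$ and $|\zeta|\le\beta_0$, use $|\psi(\rho)-\rho|\le\rho^2/\tau$ and $(T-M)R\ge R^2$.
- Otherwise the expression in braces is at least $\tau^2$, because $w_0\beta_0=\tau/\sqrt\eta$. Then use $|\psi|\le\tau/2$, $|R|\le\tau$ and $|w\xi|\le\tau/2+K^2w_0^2\xi^2/(2\tau)$.

Sum (A.6) over $\Omega$ and divide by $p$. By Definition 3.1(ii), the terms $w\xi R$ contribute at most $CKw_0\sqrt{dm_0}\,N=CK\eta^{3/2}N$ in absolute value.

Along any line outside $B$, the expressions in braces sum to at most $CK^2p\theta$. This follows from the load bound and Definition 3.1(ii). Since $|R_{jk}|\le(\|X_j\|_2^2+\|Y_k\|_2^2)/2$ and the factors vanish on $B$, the last terms contribute at most $CK^2(\theta/\tau)N$. We obtain

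$$Q\le\langle Z,R\rangle+CK^2\eta N\le\langle G,R\rangle+\|R\|_{\rm F}+CK^2\eta N.\tag{A.7}$$

**Step 3: closing the inequalities.** Put $V=Q+\kappa+\mu$. By (3.1), $\|R\|_{\rm F}^2\le C(Q+\eta^2N)$. Together with (A.3), this gives $N+\|R\|_{\rm F}^2\le CV$ for small $\eta$. In particular $m\le C(\mu+\eta V)$. Substituting (A.2) into (A.7) yields

$$V\le C\sqrt{\mu V}+C(K^2\eta+\sqrt\eta)V.$$

If $K^2\eta$ is small enough, then $V\le C\mu$. Off $S'$ we have $R=T-M$, so the displayed bounds of the theorem hold with $S'$.

**Step 4: lines with small weights.** Let $\mathcal W$ be the set of lines outside $S'$ all of whose cells off $B$ have $w_{jk}\le\omega w_0$. We sum their loads. Leverages contribute at most $2\kappa$. Cells that meet $S'$ contribute at most the total load of $S'$, which is at most $20\theta|S'|$. On the remaining cells,

$$\phi(\rho)\le2R^2+2\min(w^2\zeta^2,\tau^2)\le2R^2+2(\omega^2+\eta)w_0^2\xi^2,\qquad \underline\sigma^2u_j^2v_k^2\le\omega^2w_0^2.$$

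Therefore

$$\theta|\mathcal W|/20\le2\kappa+20\theta|S'|+4Q+C(\omega^2+\eta)\theta|\mathcal W|.$$

For small absolute $\omega$ and $c$, this gives $\theta|\mathcal W|\le C\mu$. Take $S=S'\cup\mathcal W$. ∎

### A.3. Proof of Proposition 3.1

Put $D=pd$, so that $L\le D$. Fix a rectangle $I\times J$ with $h=|I|+|J|$. Let $\mathcal H$ be the set of rank-one sign matrices on it, so $|\mathcal H|\le e^h$. We show that, with probability at least $1-Ce^{-3hL}$,

$$p\|g\|_{\rm F}^2\le C\Big(\sum_\Omega g^2+hL\Big)\quad\text{for all }g\in\mathrm{conv}\,\mathcal H.\tag{A.8}$$

Let $\Gamma$ be the set of cells of $I\times J$ that lie in $\Omega$ or in an independent copy $\Omega^\dagger$. With probability at least $1-e^{-3hL}$ we have $|\Gamma|\le ChD$. Condition on such a $\Gamma$. Its cells belong to $\Omega$ independently, each with probability at least $1/2$.

Write $g=g_{\mu^*}$, where $g_\mu$ is the mean of a probability distribution $\mu$ on $\mathcal H$. Start from the uniform $\mu$ and run stages $l=1,2,\dots$. In stage $l$, as long as some $x\in\Gamma$ has $|g(x)-g_\mu(x)|>2^{-l}$, multiply each $\mu(\chi)$ by $\exp\{\pm2^{-l}\chi(x)\}$ and renormalize. The sign is that of $g(x)-g_\mu(x)$.

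By Hoeffding's lemma, each update lowers $\mathrm{KL}(\mu^*\|\mu)$ by at least $4^{-l}/2$. The initial divergence is at most $h$. So the numbers $n_l$ of updates satisfy

$$\sum_l4^{-l}n_l\le2h.\tag{A.9}$$

At the end of stage $l$, let $E_l=\{x\in\Gamma:|g_\mu(x)|>2\cdot2^{-l}\}$. Within $\Gamma$,

$$\{|g|>3\cdot2^{-l}\}\subseteq E_l\subseteq\{|g|>2^{-l}\}.$$

The set $E_l$ is determined by the $l$ multisets of signed cells used so far. Put a probability distribution on multisets by giving the signed cells independent geometric multiplicities with ratio $1/(2D)$. A multiset of size $i$ then has probability at least $e^{-iL-Ch}$. For a fixed $E\subseteq\Gamma$ we have $\mathbb Ee^{-|E\cap\Omega|}\le e^{-|E|/4}$. A weighted union bound shows that, with probability at least $1-e^{-3hL}$, for all $g$ and $l$,

$$|E_l|/4\le|E_l\cap\Omega|+3hL+l+\sum_{l'\le l}(n_{l'}L+Ch).$$

Multiply by $4^{-l}$, sum over $l$ and use (A.9). This gives

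$$\sum_\Gamma g^2\le C\Big(\sum_\Omega g^2+hL\Big)\quad\text{for all }g\in\mathrm{conv}\,\mathcal H.\tag{A.10}$$

Suppose (A.8) fails with a much larger constant, and choose a violating $g$ as a function of $\Omega$. Since $|g|\le1$ and $p\|g\|_{\rm F}^2\ge8$, Chebyshev's inequality gives $\sum_{\Omega^\dagger}g^2\ge p\|g\|_{\rm F}^2/2$ with conditional probability at least $1/2$. In that case (A.10) fails. This proves (A.8).

If $h<1/p$, then (A.8) is trivial. For each $h\ge1/p$ there are at most $\binom{2d}{h}\le e^{2hL}$ rectangles. So (A.8) holds for all rectangles with probability at least $1-Ce^{-m_0}$.

Now let $I_a=\{j:4^{-a-1}\gamma<\|X_j\|_2^2\le4^{-a}\gamma\}$ for $a\ge0$, and define $J_b$ likewise from $Y$. Grothendieck's inequality [19] says that a matrix of inner products of vectors of norm at most one lies in $2\,\mathrm{conv}\,\mathcal H$. Hence the block of $XY^{\rm T}$ on $I_a\times J_b$ lies in $2\gamma2^{-a-b}\,\mathrm{conv}\,\mathcal H$. Apply (A.8) to each block, and use

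$$\sum_{a,b}\gamma^24^{-a-b}(|I_a|+|J_b|)\le C\gamma(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2).$$

This gives (3.1). ∎

### A.4. Proof of Proposition 3.2

Take $\beta=1$. Call a line *heavy* if its squared norm in $A$ exceeds $5L$. This squared norm is a sum of independent variables in $[0,1]$ with mean at most $L$. So a line is heavy with probability at most $e^{-2L}$, even conditionally on one entry. Rows are independent, as are columns, and $de^{-2L}\le m_0$. By Chernoff's bound there are at most $6m_0$ heavy lines, with probability at least $1-2e^{-m_0}$.

Let $\widetilde A=\left(\begin{smallmatrix}0&A\\A^{\rm T}&0\end{smallmatrix}\right)$. Semidefinite duality gives two expressions for the seminorm

$$\begin{aligned}\mathcal N(A)&=\max\{\langle\widetilde A,P\rangle:P\succeq0,\ \mathrm{tr}\,P\le1,\ P_{\nu\nu}\le1/m_0\}\\&=\min\Big\{x+\sum_\nu x_\nu/m_0:\ \widetilde A\preceq xI+\mathrm{diag}(x_\nu),\ x\ge0,\ x_\nu\ge0\Big\}.\end{aligned}$$

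By the second expression, deleting at most $m_0$ lines leaves operator norm at most $2\mathcal N(A)$. It therefore suffices to show $\mathcal N(A-\mathbb EA)\le C\sqrt L$.

Talagrand's inequality [12] bounds a supremum of sums of independent centered variables by twice its mean plus $C(\sqrt{vx}+bx)$, with probability at least $1-e^{-x}$. Here $v$ bounds the variance of each sum and $b$ bounds the summands. In the first expression $v\le4p$ and $b\le4/m_0$. Taking $x=m_0$ and symmetrizing, it remains to prove $\mathbb E\mathcal N(\varepsilon\circ A)\le C\sqrt L$, where $\varepsilon$ has independent random signs.

Let $A^\circ$ be $A$ with its heavy lines set to zero. Since $\mathcal N$ is at most $2/m_0$ times the entrywise $\ell_1$ norm,

$$\mathbb E\mathcal N\{\varepsilon\circ(A-A^\circ)\}\le4d^2pe^{-2L}/m_0\le1.$$

Since $\mathcal N\le\|\cdot\|_2$, we need only show $\mathbb E\|\varepsilon\circ A^\circ\|_2\le C\sqrt L$.

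By [1], for fixed $A^\circ$ this expectation is at most $C$ times the sum of the largest line norm and $\|A^\circ\|_\infty\sqrt{\log d}$. This settles the case $p>d^{-1/2}$, where $L\ge\frac12\log d$.

Suppose $p\le d^{-1/2}$. Put $q=\lceil\log d\rceil$ and $\alpha=A^\circ/\sqrt{5L}$. View lines as vertices and cells as edges. Expand the $2q$th trace moment of the dilation of $\varepsilon\circ\alpha$. Only closed walks that use each edge an even number of times contribute.

Call a step *opening* if it is an odd-numbered traversal of its edge, and *closing* otherwise. There are $q$ steps of each kind, and the weight of a walk is the product of $\alpha_e^2$ over its opening steps. Call an opening step *special* if it follows a new edge to a vertex already visited.

Fix one of the at most $8^q$ patterns of step types, with $g$ special steps. We follow the expected total weight of the prefixes that obey this pattern. It starts at $2d$.

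- An ordinary opening step multiplies it by at most 1, since the lines of $\alpha$ have norm at most one.
- A closing step multiplies it by at most $2g+1$. Indeed, the edges used an odd number of times form a path ending at the current vertex, together with edge-disjoint cycles. There are at most $g$ such cycles, because the graph of the prefix has cycle rank at most $g$.
- A special step multiplies it by at most $qp$. There are at most $q$ choices of the edge $e$. The weight $W$ of a fixed prefix depends on $A_e^2$ only through the heaviness of lines, so it is nonincreasing in $A_e^2$. Chebyshev's association inequality gives $\mathbb E(W\alpha_e^2)\le\mathbb E(WA_e^2)\le p\,\mathbb EW$.

The moment is thus at most $2d\,8^q\max_{g\le q}(2g+1)^q(qp)^g$. We have $2g+1\le8e^{g/4}$, $qpe^{q/4}\le C$ and $d\le e^q$, so this is at most $C^q$. Taking the $2q$th root completes the proof. ∎

### A.5. Proof of Proposition 3.3

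Put $c'=c_0/8$. On a noisy cell, $\mathbb E\zeta_+=\mathbb E\zeta_-\ge2c'$ and $\mathbb E\zeta^2\le1$. By Cauchy–Schwarz, each of the events $\{\zeta\ge c'\}$ and $\{\zeta\le-c'\}$ has probability at least $c'^2$.

Apply Chernoff's bound to the at most $4^d$ rectangles. For large $C_1$, with probability at least $1-Ce^{-d}$, each rectangle in the statement has at most $2p|I||J|$ observed cells and $N\ge p|I||J|/4$ observed noisy cells. Condition on such an $\Omega$.

On these $N$ cells, the values $\bar\Theta_{jk}-A_{jk}$ are quadratic polynomials in the $2qd$ entries of a factorization of $A$. By Warren's theorem [20, 23], $N$ quadratics in $m\le N$ variables have at most $(CN/m)^m$ sign patterns in $\{-,0,+\}^N$.

Fix a pattern, counting zero as positive. With probability at least $1-e^{-c'^2N/8}$, at least $c'^2N/2$ cells have $|\zeta|\ge c'$ with the sign prescribed by the pattern. On those cells, $|\bar\Theta-A+\zeta|\ge c'$ for every $A$ with that pattern.

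Since $N\ge C_1qd/4$, for large $C_1$ the failure probability over all patterns is at most $e^{-3qd}$. Sum over rectangles and over $q$, and take $c_1=c'^2/8$. ∎

### A.6. Proof of Theorem 3.3

Work on the intersection of $\mathcal E$ with the event of Proposition 3.3. Write $w_{jk}=\tilde u_j\tilde v_k$, where $\tilde u_j=u_ja_j$ and $\tilde v_k=v_kb_k$. Let $\varepsilon_0$ be a small absolute constant. Let $\bar u$ and $\bar v$ be the $\lceil\varepsilon_0d\rceil$th largest coordinates of $\tilde u$ and $\tilde v$.

The constants $K_1,K,C_2,C_3$ below depend only on $c_0$. We choose $\eta$ after them and the sample size constant last. The last choice makes $rm_0/d$ as small as we wish.

**Step 1: typical weights are not small.** Suppose $\bar u\bar v\le\omega w_0$. Apply Theorem 3.2 with $K=1$ and

$$B=B_0\cup\{j:\tilde u_j>\bar u\}\cup\{k:\tilde v_k>\bar v\}.$$

Its last assertion forces $S$ to contain all $2d$ lines. But $|S|\le C(r/\theta+m_0+\varepsilon_0d)<2d$. Hence $\bar u\bar v>\omega w_0$.

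**Step 2: few weights are large.** We claim that, for large $K_1$, the set $I=\{j:\tilde u_j\bar v>K_1w_0\}$ satisfies

$$|I|\le C_2(\kappa+1)/p.\tag{A.11}$$

Assume $I\neq\emptyset$. In the balanced factorization $M_0=XY^{\rm T}$, we have $\|X_j\|_2^2\le20\theta$ and $\|Y\|_{\rm F}^2\le\kappa$. By Markov's inequality, there is a set $J$ of at least $\varepsilon_0d/2$ columns with $\tilde v_k\ge\bar v$ and $\|Y_k\|_2^2\le2\kappa/(\varepsilon_0d)$. On $I\times J$ we have $w_{jk}>K_1w_0$.

Suppose at least half the cells of $I\times J$ are not noisy. The terms $\underline\sigma^2u_j^2v_k^2$ then give the rows in $I$ a total load of at least $|I||J|c_0^2K_1^2w_0^2/8$. For large $K_1$ this exceeds $20\theta|I|$, which is impossible. So at least half the cells are noisy.

Let $q=\lfloor\kappa\rfloor+1$ and suppose $p|I||J|\ge2C_1qd$. Take a standard Gaussian matrix $\Gamma$ with $q$ columns, and set $M_0'=X\Gamma\Gamma^{\rm T}Y^{\rm T}/q$. On $I\times J$,

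$$\mathbb E_\Gamma(M_0'-M_0)_{jk}^2\le2\|X_j\|_2^2\|Y_k\|_2^2/q\le80w_0^2/\varepsilon_0 .$$

Fix a realization for which these squares sum to at most $160p|I||J|w_0^2/\varepsilon_0$ over the observed cells of $I\times J$. The matrix $A_{jk}=(M_1+M_0')_{jk}/w_{jk}$ has rank at most $2q$, and

$$\rho_{jk}=w_{jk}(y_{jk}/\sigma_{jk}-A_{jk})+(M_0'-M_0)_{jk}.$$

By Proposition 3.3 and Markov's inequality, for large $K_1$ at least $c_1p|I||J|/2$ observed cells have $|\rho_{jk}|\ge c_1K_1w_0/2$. This threshold is below $\tau$, because $\tau^2/w_0^2=\eta d/m_0$ is large. The total load of $I$ is then at least $c_1^3K_1^2|I||J|w_0^2/16>20\theta|I|$, again a contradiction.

Thus $p|I||J|<2C_1qd$, which proves (A.11). The same bound holds for $I'=\{k:\bar u\tilde v_k>K_1w_0\}$.

**Step 3: conclusion.** Take $B=B_0\cup I\cup I'$. Off $B$, Step 1 gives

$$w_{jk}\le K_1^2w_0^2/(\bar u\bar v)\le Kw_0,\qquad K=K_1^2/\omega .$$

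By Step 2, $\theta|B|\le C_3\eta^3(\kappa+1)$. Theorem 3.2 gives $\kappa\le C\{r+C_3\eta^3(\kappa+1)\}$. For small $\eta$ it follows that $\kappa\le Cr$ and $\mu\le2r$.

Let $S$ be the resulting set, and let $u^*,v^*$ be the maxima of $\tilde u,\tilde v$ outside $B$. For a cell off $S$, both $\tilde u_jv^*$ and $u^*\tilde v_k$ exceed $\omega w_0$, while $u^*v^*\le Kw_0$. Hence

$$|S|\le Cr/\theta,\qquad \|(T-M)_{[S]}\|_{\rm F}^2\le Cr,\qquad \omega^2w_0/K\le w_{jk}\le Kw_0\ \text{ off }S.\tag{A.12}$$

Finally, $\widehat\sigma_{jk}/\sigma_{jk}=w_0/w_{jk}$ and $(\widehat\Theta-\Theta^*)_{jk}/\sigma_{jk}=(M-T)_{jk}/w_{jk}$. Since $w_0^{-2}=d/\theta\asymp d^3L/n$, the theorem follows. ∎

### A.7. Proof of Theorem 3.4

**Lemma A.3.** *Let $s=s_{2q}(A)>0$, and score the lines as in Algorithm 2. If the lines of $S$ have total score at most $q/16$, then $s_q(A_{[S]})\ge5s/16$.*

*Proof.* Write $A=A_1+A_0$, where $A_1$ is the leading part of rank $2q$. Let $x_{\rm r}$ and $x_{\rm c}$ be the total scores of the rows and of the columns in $S$.

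On the row space of $A_1$, the squared norm of the coordinates in $S$ is a quadratic form of trace $x_{\rm c}$. So on a subspace $\mathcal V$ of codimension at most $16x_{\rm c}$, those coordinates have at most a quarter of the norm. Define $\mathcal U$ likewise in the column space of $A_1$.

For $z\in\mathcal V$, let $z'$ be $z$ with its coordinates in $S$ set to zero. Then

$$\|A_1z'\|_2\ge\tfrac34s\|z\|_2,\qquad \|A_0z'\|_2=\|A_0(z-z')\|_2\le\tfrac14s\|z\|_2.$$

Requiring also $A_1z'\in\mathcal U$ leaves a subspace of dimension at least $2q-16(x_{\rm r}+x_{\rm c})\ge q$. On it, $\|A_{[S]}z\|_2\ge(\frac9{16}-\frac14)s\|z\|_2$. ∎

Condition on the first sample, on the event of Theorem 3.3. Put $t=L^{-1/2}$ and $\Delta=T-M_1$. We have $\|M_0\|_\infty\le20\theta\le\tau$ and $\|M_0\|_{\rm F}^2\le\kappa$. Therefore $\|\Delta_{[S]}\|_\infty\le2\tau$ and $\|\Delta_{[S]}\|_{\rm F}^2\le Cr$. Enlarge $S$ by at most $Cr/\theta$ lines so that every line of $\Delta_{[S]}$ has squared norm at most $\theta$.

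Off $S$, let $z_{jk}=\mathrm{clip}_{3\tau}(\Delta_{jk}+w_{jk}\zeta'_{jk})$, where $\zeta'$ is the standardized noise of the second sample. Set $z_{jk}=0$ elsewhere. The line sums of $\mathbb Ez_{jk}^2$ are at most $2K^2\theta$. So Proposition 3.2 applies with $\beta=2K\sqrt{\theta/m_0}\ge3\tau$. After division by $p$, its norm bound is $CK\eta^{3/2}t\le t$. The bias off $S$ satisfies

$$|\mathbb Ez_{jk}-\Delta_{jk}|\le\mathbb E(|w_{jk}\zeta'_{jk}|-\tau)_+\le K^2w_0^2/\tau=K^2\eta/d\le1/d.$$

Enlarge $S$ by the lines from Proposition 3.2, keeping $|S|\le Cr/\theta$. By (A2) and (A.5), we may write

$$\Delta_{[S]}=\Delta_1+T_0,\qquad A_{[S]}=\Delta_1+T_0+E+E',$$

where

$$\mathrm{rank}(\Delta_1)\le r+\mathrm{rank}(M_1),\quad \|T_0\|_2\le t,\quad \|T_0\|_{\rm F}\le t\sqrt r,\quad \|E\|_2\le t,\quad \|E'\|_{\rm F}\le1.$$

With $q_*=r+\mathrm{rank}(M_1)+\lceil L\rceil$, it follows that $s_{q_*}(A_{[S\cup\mathcal D]})\le3t$ for every $\mathcal D$.

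Consider the run with $r'=r$. While Step 2 continues, Lemma A.3 shows that $S$ has score above $q_*/16$, out of a total of $4q_*$. So $S$ receives at least $1/64$ of all counter increments. No counter exceeds one, and hence $|\mathcal D|\le64|S|\le rm_0/\eta^4$ for small $\eta$. Algorithm 2 therefore returns at some $r'\le r$.

Let $S''=S\cup\mathcal D$ for the final $\mathcal D$, so that $|S''|\lesssim rm_0$. The matrix $(\widehat\Delta-\Delta_1)_{[S'']}$ has rank at most $3q_*$. It is the sum of $(\widehat\Delta-A+T_0+E)_{[S'']}$, which has operator norm at most $12t$, and $E'_{[S'']}$. Taking its inner product with this sum bounds its Frobenius norm by $12t\sqrt{3q_*}+1$. Thus

$$\|(\widehat\Delta-\Delta)_{[S'']}\|_{\rm F}^2\le C(r+L)/L.$$

Dividing by $d^2w_{jk}^2\asymp n/(dL)$, which holds by (A.12), proves the theorem. ∎

### A.8. Proof of Theorem 3.5

Dividing by the known scales preserves rank, so take $\sigma_{jk}=1$. Put $\bar p=n/d^2$ and $\bar D=n/d$. Choose $r$ disjoint blocks of $g$ columns. Let $\Theta^*$ be constant on each (row, block) pair and zero outside the blocks. Its rank is at most $r$.

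(i) We extend the missed-row argument of [3]. Take $g=\lfloor\log\bar D/(4\bar p)\rfloor$. By the sample size condition, $g$ exceeds a large constant and $rg\le d/4$. Also $g\le d/(4\sqrt{\bar D})$.

Give the estimator the exact values at a Poisson$(2n)$ number of uniform cells. With probability at least $1-e^{-cn}$, these include the $n$ observed cells. Each (row, block) pair is then unobserved independently, with probability $e^{-2\bar pg}\ge\bar D^{-1/2}$.

Fix a collection of at least $r/2$ blocks. The number of rows with an unobserved pair in this collection is binomial, with mean at least

$$\tfrac d4\min(1,r/\sqrt{\bar D})\ge rg.$$

With probability at least $1-2^re^{-rg/8}$, this number exceeds $rg/2$ for every such collection. On that event, deleting fewer than $rg/2$ lines leaves a column in at least half the blocks, and hence leaves a cell of an unobserved pair.

Give the pairs independent $\mathcal N(0,\alpha^2)$ values. The unobserved values are independent of the data. As $\alpha\to\infty$, the probability that any cell of an unobserved pair is estimated within $d\sqrt x$ tends to zero. Averaging over the prior proves (i).

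(ii) Take $g=\lfloor d/r\rfloor$, and give the pairs independent uniform values $\pm\alpha$, where $\alpha^2=1/(4\bar pg)\ge rd/(4n)$. Flipping one sign changes the law of the data by Kullback–Leibler divergence $2\bar pg\alpha^2=1/2$. By Pinsker's inequality, each cell in the blocks has error at least $\alpha$ with probability at least $1/4$.

The expected number of cells with such an error is at least $d^2/8$. So there are at least $d^2/16$ of them with probability at least $1/16$. Deleting $d/32$ lines leaves at least $d^2/32$ of them, and then $\mathrm{Err}_{d/32}\ge\alpha^2/32$. ∎
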